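# Nonsingularity Results for Quasi-Variational Inequalities with Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Interior point methods for a quasi-variational inequality need the Jacobian of the optimality system to be nonsingular for all positive multipliers and slacks. For linear constraints with variable right-hand side, Dreves and Sagratella characterized this property at a given point by the signs of finitely many determinants. We determine how far such a characterization extends to twice continuously differentiable constraints, by means of three successively weaker conditions. Under the first, their criterion holds unchanged. Under the second, it holds with other explicit determinants. Under the third, nonsingularity is decided by the signs of some finite family of determinants, each containing the Jacobian of the operator once. Each condition is also necessary if the corresponding criterion is to remain valid when unconstrained variables are added.

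For variational inequalities, and for moving sets with a nonsingularity condition on the translation, we prove a dichotomy that needs no additional variables. Either an explicit criterion is exact, or no finite family of linear combinations of minors of the operator's Jacobian decides nonsingularity by its signs. We obtain exact criteria for separable convex constraints with bounds and for generalized Nash equilibrium problems with one variable per player.

**Keywords** Quasi-variational inequality · Generalized Nash equilibrium problem · Nonsingularity · Nonlinear constraints

**Mathematics Subject Classification** 65K10 · 90C33 · 15A15

## 1 Introduction

This paper is about the Newton systems of quasi-variational inequalities (QVIs), that is, variational inequalities whose feasible set moves with the unknown. Generalized Nash equilibrium problems (GNEPs) are an important special case. A standard approach is to write the Karush–Kuhn–Tucker (KKT) conditions as a constrained equation and to apply a potential reduction method [2,3]. Semismooth Newton methods lead to closely related linear systems [4]. The multipliers and slacks that an algorithm will visit are not known beforehand, so one asks for nonsingularity of the Jacobian for all their positive values.

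Facchinei, Kanzow and Sagratella [2] gave sufficient conditions for several structured classes of QVIs, among them moving sets. Sufficient conditions for GNEPs are in [3] and, in terms of determinants for linear games, in [5]. The recent papers [6,7] study regularity at a fixed KKT point, which is a different question.

The closest result is the main theorem of Dreves and Sagratella [1, Theorem 4.1]. For linear constraints with variable right-hand side, it states that the Jacobian is nonsingular for all positive multipliers and slacks exactly when certain determinants $d_J$ are not all zero and no two of them have opposite signs. The reason is that each parameter then multiplies a matrix of rank at most one. Sign criteria for such families also occur in complementarity theory [8] and for generalized polynomial maps [9]. For nonlinear constraints, a multiplier also multiplies a curvature matrix of arbitrary rank, and this argument breaks down.

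We show that the criterion can nevertheless remain exact, even for curvature matrices of full rank, and we characterize when it does. We also characterize the constraints for which other determinants can take the place of the $d_J$. In the general case, necessity refers to criteria that stay valid when unconstrained variables are added. Like [1, Theorem 4.1], our results concern one given point $x$.

Two ideas are borrowed. We compare families of matrices by their action on each single vector, as in the definition of the reflexive cover in operator theory; see [10]. We also fix the constraints and vary the operator, as Gould and Tolle [11] did with the objective function to identify the weakest constraint qualification. We are not aware of earlier versions of the characterizations in Theorems 3.1 and 4.1.

Section 2 fixes the notation and lists the facts and assumptions that we relate to each other.

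Section 3 contains the *nonsingularity results for general QVIs*. Proposition 3.1 is a multiplier-free condition valid for all constraints, and the main Theorem 3.1 characterizes the existence of determinant criteria. Under the first two of our conditions, Theorem 3.2 gives the exact bound for the inverse of the reduced Jacobian. Under the first, Corollary 3.1 extends the $P_0$ criterion of [1].

Section 4 treats *variational inequalities and moving sets*. Theorem 4.1 is the dichotomy. Proposition 4.1 shows that the criterion of [1] is exact with high probability if there are sufficiently many well-conditioned convex constraints with random gradient directions.

Sections 5 and 6 give applications to *QVIs with box constraints* and to *GNEPs*, and Sect. 7 concludes.

## 2 Problem Definition, Assumptions and Motivation

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. Let $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, with each $g_i(\cdot,x)$ convex. With $K(x):=\{y: g(y,x)\le0\}$, the QVI asks for an $x\in K(x)$ with
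$$F(x)^\top(y-x)\ge0\qquad\forall y\in K(x).$$
Put $h(x):=g(x,x)$ and $L(x,\lambda):=F(x)+\nabla_yg(x,x)\lambda$. The KKT points correspond to the zeros with $\lambda,w\ge0$ of
$$H(x,\lambda,w):=\begin{pmatrix}L(x,\lambda)\\ h(x)+w\\ \lambda\circ w\end{pmatrix},\qquad\text{where}\qquad JH=\begin{pmatrix}J_xL&\nabla_yg&0\\ Jh&0&I\\0&\operatorname{diag}(w)&\operatorname{diag}(\lambda)\end{pmatrix}.$$

From now on $x$ is fixed. We write
$$Q:=JF(x),\qquad a_i:=\nabla_yg_i(x,x),\qquad b_i:=\nabla h_i(x).$$
The *curvature matrix* $B_i$ is the Jacobian at $x$ of $z\mapsto\nabla_yg_i(z,z)$, so that $J_xL=Q+\sum_i\lambda_iB_i$. For $\lambda,w\in\mathbb R^m_{++}$, eliminating the last two block rows shows that $JH$ is nonsingular if and only if
$$N(\lambda,w):=Q+\sum_{i=1}^m\lambda_iB_i+\sum_{i=1}^m\frac{\lambda_i}{w_i}\,a_ib_i^\top$$
is nonsingular [2, Theorem 3]. In that case $N(\lambda,w)^{-1}$ is the upper left block of $JH^{-1}$.

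We call $Q$ *regular* if $JH(x,\lambda,w)$ is nonsingular for all $\lambda,w\in\mathbb R^m_{++}$. Set $C_i:=B_i$ and $C_{m+i}:=a_ib_i^\top$. The numbers $\lambda_i$ and $\lambda_i/w_i$ range independently over the positive reals, and hence
$$Q\text{ is regular}\iff Q+\sum_{k=1}^{2m}z_kC_k\ \text{ is nonsingular for all }z\in\mathbb R^{2m}_{++}.\tag{1}$$

A finite family of real numbers is *coherent* if its members are not all zero and no two have opposite signs. We keep the labels of the following two assumptions from [1].

- (A4) The constraints are $g(y,x)=Ay+c(x)$ with a constant matrix $A$.
- (A5) The following numbers are coherent:
$$d_J(Q):=\det\begin{pmatrix}Q&\nabla_yg_{\bullet J}(x,x)\\-Jh_{J\bullet}(x)&0\end{pmatrix},\qquad J\subseteq\{1,\dots,m\}.$$

In these terms, [1, Theorem 4.1] says that under (A4) regularity is equivalent to (A5).

To discuss other criteria, we call a function
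$$Q\mapsto\det(W+UQV)$$
a *test determinant*. Here $W$ is square of any order, and $U,V,W$ may depend in any way on $g$ and $x$, but not on $F$. Examples are the $d_J$ and all minors of $JH$ at fixed $(\lambda,w)$. Letting $Q$ range over $\mathbb R^{n\times n}$, we ask which constraints have the following properties.

- (T1) $Q$ is regular if and only if (A5) holds.
- (T2) There are finitely many test determinants whose values at $Q$ are coherent if and only if $Q$ is regular.
- (T3) There are finitely many test determinants whose signs determine regularity. That is, two matrices with the same signs in $\{-,0,+\}$ are both regular or both not regular.

The answers depend on the polyhedral cones
$$\Phi(v):=\operatorname{cone}\{C_1v,\dots,C_{2m}v\},\qquad v\in\mathbb R^n,$$
where cone denotes the set of nonnegative linear combinations and $\operatorname{cone}\emptyset=\{0\}$. Our assumptions are as follows.

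- (B1) $B_iv\in\operatorname{cone}\{(b_j^\top v)a_j: j=1,\dots,m\}$ for all $i$ and all $v\in\mathbb R^n$.
- (B2) There are $p_1,q_1,\dots,p_s,q_s\in\mathbb R^n$ with $\Phi(v)=\operatorname{cone}\{(q_k^\top v)p_k:k=1,\dots,s\}$ for all $v\in\mathbb R^n$.
- (B3) The map $\Phi$ takes only finitely many values.

None of these involves $F$ or the multipliers. Under (A4) all $B_i$ vanish, so (B1) holds. Assumption (B1) is (B2) with $p_j=a_j$ and $q_j=b_j$. Assumption (B2) also holds whenever all $B_i$ have rank at most one. It implies (B3), because the signs of the $q_k^\top v$ then determine $\Phi(v)$.

By Farkas' lemma, $\Phi(v)$ is determined by its dual cone
$$\Phi(v)^*=\{u: u^\top C_kv\ge0\text{ for all }k\}.$$
In particular, (B1) is equivalent to the validity, for all $u,v$, of
$$(a_j^\top u)(b_j^\top v)\ge0\ \text{ for all }j\quad\Longrightarrow\quad u^\top B_iv\ge0\ \text{ for all }i.\tag{2}$$
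This is a finite condition. For each $\sigma\in\{\pm1\}^m$, it suffices to check it on generators of the cones $\{u:\sigma_ja_j^\top u\ge0\ \forall j\}$ and $\{v:\sigma_jb_j^\top v\ge0\ \forall j\}$.

*Adding $r$ free variables* means regarding $g$ as a function on $\mathbb R^{n+r}\times\mathbb R^{n+r}$ that ignores the last $r$ components of both arguments. Then $Q$ ranges over all matrices of order $n+r$, each $C_k$ becomes $\operatorname{diag}(C_k,0)$, and the new cone at $(v,v')$ is $\Phi(v)\times\{0\}$. Thus (B1)–(B3) are unaffected. We will prove the relations
$$\begin{array}{ccccccc}\text{(A4)}&\Rightarrow&\text{(B1)}&\Rightarrow&\text{(B2)}&\Rightarrow&\text{(B3)}\\ &&\Updownarrow&&\Updownarrow&&\Updownarrow\\ &&\text{(T1)}&\Rightarrow&\text{(T2)}&\Rightarrow&\text{(T3)},\end{array}$$
where the facts in the lower row are required for every number of free variables. Examples 3.1, 6.1 and 3.2 show that no horizontal arrow can be reversed.

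## 3 Nonsingularity Results for QVIs

We first remove the multipliers without any further assumption. The relative interior of a set is denoted by $\operatorname{ri}$.

**Proposition 3.1** *The matrix $Q$ is regular if and only if $-Qv\notin\operatorname{ri}\Phi(v)$ for all $v\ne0$.*

**Proof** The cone $\Phi(v)$ is the image of $\mathbb R^{2m}_+$ under $z\mapsto\sum_kz_kC_kv$. A linear map takes the relative interior of a convex set onto that of its image [12, Theorem 6.6]. Hence
$$\Big\{\Big(Q+\sum_kz_kC_k\Big)v: z>0\Big\}=Qv+\operatorname{ri}\Phi(v),\tag{3}$$
and the claim follows from (1). □

Identity (3) holds for any finite family of matrices. We may therefore replace the $C_k$ in (1) by any finite family that produces the same cones $\Phi(v)$.

The next lemma is the algebraic content of [1, Theorem 4.1]. We include a proof because we need its formulas. Given vectors $p_k,q_k$ and $J\subseteq\{1,\dots,s\}$, let $p_J$ and $q_J$ be the matrices with the columns indexed by $J$. Put
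$$\delta_J(Q):=\det\begin{pmatrix}Q&p_J\\-q_J^\top&0\end{pmatrix},\qquad t^J:=\prod_{k\in J}t_k.\tag{4}$$

**Lemma 3.1** *For $t\in\mathbb R^s_{++}$ we have*
$$\det\Big(Q+\sum_kt_kp_kq_k^\top\Big)=\sum_Jt^J\delta_J(Q).\tag{5}$$
*This expression is nonzero for all $t\in\mathbb R^s_{++}$ if and only if the $\delta_J(Q)$ are coherent.*

**Proof** Take the matrix in (4) for $J=\{1,\dots,s\}$ and replace its zero block by $\operatorname{diag}(t)^{-1}$. By Schur's formula, its determinant times $t_1\cdots t_s$ is the left side of (5). Expanding in the entries $1/t_k$ gives the right side.

Coherence clearly excludes a zero. Conversely, fix $J$, and put $t_k=\tau$ for $k\in J$ and $t_k=1/\tau$ otherwise. As $\tau\to\infty$,
$$\tau^{-|J|}t^{J}=1\qquad\text{and}\qquad\tau^{-|J|}t^{J'}\to0\quad\text{for }J'\ne J.\tag{6}$$
So (5) takes the sign of every nonzero $\delta_J(Q)$. If the $\delta_J(Q)$ are not coherent, then (5) either vanishes identically or takes both signs on the connected set $\mathbb R^s_{++}$. □

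We can now prove the main theorem.

**Theorem 3.1** *Let $x\in\mathbb R^n$ be given.*

- *(a) Under (B1), the matrix $JH(x,\lambda,w)$ is nonsingular for all $\lambda,w\in\mathbb R^m_{++}$ if and only if (A5) holds, i.e., (T1) is true.*
- *(b) Under (B2), it is nonsingular for all $\lambda,w\in\mathbb R^m_{++}$ if and only if the numbers $\delta_J(Q)$, $J\subseteq\{1,\dots,s\}$, are coherent. In particular, (T2) is true.*
- *(c) Under (B3), fact (T3) is true.*
- *(d) Conversely, if (T1), (T2) or (T3) is true after $n$ free variables have been added, then (B1), (B2) or (B3) holds, respectively.*

*Thus each of the three assumptions is equivalent to the validity of the corresponding fact for every number of free variables.*

**Proof** (a), (b) Under (B2) the matrices $p_kq_k^\top$ produce the same cones as the $C_k$. By (1) and (3), $Q$ is regular if and only if $Q+\sum_kt_kp_kq_k^\top$ is nonsingular for all $t>0$. Lemma 3.1 gives (b). Part (a) is the case $p_j=a_j$, $q_j=b_j$.

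(c) For each value $\Gamma$ of $\Phi$, choose a finite set $P_\Gamma$ with
$$\Gamma=\{y:p^\top y\ge0\text{ for all }p\in P_\Gamma\}.$$
The union $P$ of these sets is finite by (B3). The set $\operatorname{ri}\Gamma$ is obtained by making strict those inequalities that are not equations on all of $\Gamma$. Hence the signs of $p^\top y$, $p\in P$, determine whether $y\in\operatorname{ri}\Gamma$.

Next, $\Phi(v)\subseteq\Gamma$ if and only if $p^\top C_kv\ge0$ for all $p\in P_\Gamma$ and all $k$. Since $\Phi(v)$ is the intersection of the values of $\Phi$ that contain it, it is determined by the signs of the numbers $p^\top C_kv$.

Let $Z(Q)$ be the matrix with the rows
$$e_j^\top\quad(j=1,\dots,n),\qquad p^\top C_k\quad(p\in P,\ k=1,\dots,2m),\qquad p^\top Q\quad(p\in P).$$
We have shown that the sign vector of $Z(Q)v$ determines, by a rule independent of $Q$, whether $v\ne0$ and $-Qv\in\operatorname{ri}\Phi(v)$. By Proposition 3.1, regularity of $Q$ depends only on the set $\{\operatorname{sign}(Z(Q)v):v\in\mathbb R^n\}$.

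For a matrix of full column rank, the signs of the maximal minors determine the set of sign vectors of its range. This is the standard fact that the chirotope of an oriented matroid determines its covectors [13, Chapter 3]. The matrix $Z(Q)$ has rank $n$, and each of its maximal minors has the form $\det(W+UQ)$. This proves (T3).

(d) For $u,v\in\mathbb R^n$, consider the following matrix of order $2n$:
$$Q_{uv}:=\begin{pmatrix}0&I\\-I&vu^\top\end{pmatrix}.$$
Its two lower blocks commute. So for every $X\in\mathbb R^{n\times n}$,
$$\det\big(Q_{uv}+\operatorname{diag}(X,0)\big)=\det(I+Xvu^\top)=1+u^\top Xv.\tag{7}$$
The function $1+\sum_kz_ku^\top C_kv$ has no zero with $z>0$ exactly when all its coefficients are nonnegative. Therefore
$$Q_{uv}\text{ is regular}\iff u\in\Phi(v)^*.\tag{8}$$

Suppose (T1) holds. Comparing (5) with (7) for $X=\sum_jt_ja_jb_j^\top$ gives
$$d_\emptyset(Q_{uv})=1,\qquad d_{\{j\}}(Q_{uv})=(a_j^\top u)(b_j^\top v),\qquad d_J(Q_{uv})=0\ \text{ for }|J|\ge2.$$
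The premise of (2) thus implies (A5), and hence regularity of $Q_{uv}$. By (8), the conclusion of (2) follows. This is (B1).

Now let $f_1,\dots,f_\ell$ be test determinants for matrices of order $2n$. For each $l$ there are constant matrices $W',U',V'$ with
$$f_l(Q_{uv})=\det(W'+U'vu^\top V')=c_l+u^\top V'\operatorname{adj}(W')U'v,\qquad c_l:=\det W'.$$
The adjugate of a singular matrix has rank at most one. Consequently, there is an $\varepsilon>0$ such that each $l$ falls under one of two cases:

- $c_l\ne0$, and $f_l(Q_{uv})$ has the sign of $c_l$ whenever $\|u\|\|v\|<\varepsilon$;
- $c_l=0$, and $f_l(Q_{uv})=(p_l^\top u)(q_l^\top v)$ for all $u,v$, with fixed vectors $p_l,q_l$.

Suppose the $f_l$ are as in (T3). Let $v$ and $\tilde v$ be such that $q_l^\top v$ and $q_l^\top\tilde v$ have the same sign for all $l$ with $c_l=0$. For all small $u$, every $f_l$ has the same sign at $Q_{uv}$ and $Q_{u\tilde v}$. By (8), the cones $\Phi(v)^*$ and $\Phi(\tilde v)^*$ agree near the origin, so they are equal. Hence $\Phi$ takes at most $3^\ell$ values, which is (B3).

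Finally, suppose the $f_l$ are as in (T2). Since $Q_{00}$ is regular, the $c_l$ are coherent. Let $\sigma\in\{\pm1\}$ be the sign of the nonzero ones. For $\|u\|\|v\|<\varepsilon$, relation (8) becomes
$$u\in\Phi(v)^*\iff\sigma(p_l^\top u)(q_l^\top v)\ge0\ \text{ for all }l\text{ with }c_l=0.$$
Both sides are invariant under positive scaling of $u$, so the equivalence holds for all $u,v$. Passing to dual cones gives (B2) with the pairs $(\sigma p_l,q_l)$. □

The proof of [1, Theorem 4.1] shows that, under (A4) and (A5), all nonzero coefficients of the polynomial $\det JH$ in $(\lambda,w)$ have one sign. Part (a) reaches beyond that situation.

**Example 3.1** Let $n=2$, $x=0$ and
$$g(y,x)=\begin{pmatrix}y_1-1\\y_2-1\\y_1+y_2-1\\y_1-y_2+y^\top Bx-1\end{pmatrix},\qquad B=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad Q=\begin{pmatrix}1&2\\-2&1\end{pmatrix}.$$
The vectors $a_j=b_j$ are $e_1,e_2,e_1\pm e_2$, and $B_4=B$ is the only nonzero curvature matrix. Nonzero vectors satisfying the premise of (2) enclose an angle of at most $\pi/4$. Since $B$ is a positive multiple of the rotation by $\pi/4$, (B1) holds, although (A4) does not.

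We have $d_\emptyset=5$, $d_{\{j\}}=\|a_j\|^2$ and $d_{\{i,j\}}=\det(a_i,a_j)^2$, and the other $d_J$ vanish. So $Q$ is regular. Yet the factor of $w_1w_2w_3w_4$ in $\det JH$ is, up to sign,
$$\det(Q+\lambda_4B)=2\lambda_4^2-2\lambda_4+5,$$
which has coefficients of both signs.

The next example separates (B3) from (B2).

**Example 3.2** Take seven generic vectors $v_1,\dots,v_7\in\mathbb R^4$. It is classical that the quadrics through seven general points of projective 3-space have exactly eight common points, a Cayley octad [16, Sect. 6.3]. Let the $B_i$ be a basis of the space
$$\{X\in\mathbb R^{4\times4}: v_k^\top Xv_k=0,\ k=1,\dots,7\}$$
together with its negatives. Let $g_i(y,x)=y^\top B_ix-1$ and $x=0$.

The space contains all skew-symmetric matrices. So for $v\neq0$ we have $\Phi(v)=v^\perp$ on eight lines and $\Phi(v)=\mathbb R^4$ elsewhere. Thus (B3) holds. A pair $(p,q)$ in (B2) would satisfy $(p^\top v_k)(q^\top v_k)=0$ for all $k$. Any four $v_k$ are linearly independent, so $p=0$ or $q=0$. Hence (B2) fails.

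The free variables in part (d) cannot be dropped in general.

**Example 3.3** Let $n=3$, $g_{1,2}(y,x)=\pm y^\top x-1$ and $x=0$. Then $\Phi(v)=\mathbb Rv$, so (B3) fails. Every $Q\in\mathbb R^{3\times3}$ has a real eigenvector and is therefore not regular. Without free variables, (T3) holds trivially.

Under (B2), and in particular under (B1) or (A4), the bordered matrices also measure the size of the inverse. Let $E_J(Q)$ be the upper left $n\times n$ block of the adjugate of the matrix in (4). The averaging argument below is familiar from weighted least squares [14]. A related formula for $P$ matrices is [15, Theorem 8].

**Theorem 3.2** *Let (B2) hold and let $Q$ be regular. Then, for every induced matrix norm,*
$$\sup_{\lambda,w\in\mathbb R^m_{++}}\|N(\lambda,w)^{-1}\|=\max_{J\subseteq\{1,\dots,s\}}\frac{\|E_J(Q)\|}{|\delta_J(Q)|},$$
*where $0/0:=0$ and $c/0:=\infty$ for $c>0$.*

**Proof** By (3), the reciprocal of the supremum is
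$$\inf\{\|Qv+y\|:\|v\|=1,\ y\in\operatorname{ri}\Phi(v)\}.$$
We may therefore replace $N(\lambda,w)$ by $N_t:=Q+\sum_kt_kp_kq_k^\top$ with $t>0$. Differentiating (5) with respect to the entries of $Q$ gives
$$\operatorname{adj}N_t=\sum_Jt^JE_J(Q).$$
Let $\mu$ be the maximum in the statement. If $\mu<\infty$, coherence yields
$$\|\operatorname{adj}N_t\|\le\mu\sum_Jt^J|\delta_J(Q)|=\mu\,|\det N_t|,$$
so the supremum is at most $\mu$. Along the curve in (6), $\|N_t^{-1}\|$ tends to $\|E_J(Q)\|/|\delta_J(Q)|$ unless numerator and denominator both vanish. This proves the reverse inequality. □

We now extend [1, Corollary 4.1]. If $J_xL(x,\lambda)$ is nonsingular, put
$$M(x,\lambda):=Jh(x)\,J_xL(x,\lambda)^{-1}\,\nabla_yg(x,x).$$
Recall that a $P_0$ matrix is one whose principal minors are all nonnegative.

**Corollary 3.1** *Let (B1) hold and let $JF(x)$ be nonsingular. The following are equivalent:*

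- *(a) $JH(x,\lambda,w)$ is nonsingular for all $\lambda,w\in\mathbb R^m_{++}$;*
- *(b) $M(x,0)$ is a $P_0$ matrix;*
- *(c) for all $\lambda\in\mathbb R^m_+$, $J_xL(x,\lambda)$ is nonsingular and $M(x,\lambda)$ is a $P_0$ matrix.*

**Proof** Schur's formula gives $d_J(Q)=\det Q\cdot\det M_{JJ}(x,0)$. So (a) and (b) are equivalent by Theorem 3.1(a). Clearly (c) implies (b).

Assume (a). The $d_J(Q)$ are coherent and $d_\emptyset(Q)\ne0$. By (5) and continuity, $Q+\sum_jt_ja_jb_j^\top$ is nonsingular for all $t\ge0$. By (B1), this means that $-Qv\notin\Phi(v)$ for $v\ne0$. Hence $Q+\sum_kz_kC_k$ is nonsingular for all $z\ge0$. For $\lambda\ge0$, the matrix $J_xL(x,\lambda)$ is thus both nonsingular and regular. Applying the first equivalence to it in place of $Q$ gives (c). □

By [1, Theorem 3.1], if (c) holds at every $x$, then all stationary points of the Fischer–Burmeister merit function subject to $\lambda\ge0$ are KKT points. If (B1) holds at every $x$, this hypothesis needs to be checked only at $\lambda=0$.

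## 4 QVIs with Moving Sets

In this section we use the following assumption.

- (S) There is a nonsingular $T$ such that all $S_k:=C_kT^{-1}$ are symmetric positive semidefinite.

For a moving set, $g_i(y,x)=\gamma_i(y-c(x))$ with convex $\gamma_i$. With $T=I-Jc(x)$ we then have
$$B_i=\nabla^2\gamma_i(x-c(x))\,T,\qquad a_ib_i^\top=a_ia_i^\top T.$$
So (S) holds if $I-Jc(x)$ is nonsingular. In particular it holds for variational inequalities, where $c=0$. Under (S) we can dispense with the free variables and exclude a wider class of criteria.

Let $R_1$ be the set of indices $k$ for which $S_k$ has rank one. For these, write $S_k=p_kp_k^\top$ and $q_k:=T^\top p_k$. Put $R_0:=\{k\in R_1:k>m\}$. For $R\subseteq R_1$, the *chambers of $R$* are the connected components of
$$\mathbb R^n\setminus\bigcup_{k\in R}p_k^\perp.$$
For a moving set, the chambers of $R_0$ are cut out by the hyperplanes $a_j^\perp$ with $a_j\ne0$. We call the chambers of $R$ *nonobtuse* if $u^\top S_kv\ge0$ for $k=1,\dots,2m$ whenever $u$ and $v$ lie in a common chamber.

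**Lemma 4.1** *Under (S), the chambers of $R$ are nonobtuse if and only if $\Phi(v)=\operatorname{cone}\{C_kv:k\in R\}$ for all $v$. For $R=R_0$ this is (B1).*

**Proof** By Farkas' lemma and the nonsingularity of $T$, the condition on $\Phi$ says that all $u^\top S_kv$ are nonnegative whenever
$$(p_j^\top u)(p_j^\top v)\ge0\quad\text{for all }j\in R.$$
Nonobtuseness is the same statement with strict inequalities in the premise. It remains to approximate a pair $u,v$ satisfying the weak inequalities by pairs satisfying the strict ones. Choose $y$ with $p_j^\top y\neq0$ for all $j\in R$. Then $u+\varepsilon v+\varepsilon^2y$ and $v+\varepsilon u+\varepsilon^2y$ form such a pair for small $\varepsilon>0$. □

The next lemma describes regularity within a family of matrices with two parameters $\xi,\eta$. For $n\ge2$, put
$$\bar Q:=\begin{pmatrix}0&\xi\\-1&\eta\end{pmatrix},\qquad Q_\rho(\xi,\eta):=\operatorname{diag}(\bar Q,\rho I_{n-2}).$$

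**Lemma 4.2** *Let $(S_k)$ be a finite family of symmetric positive semidefinite matrices of order $n\ge2$. Let $\bar S_k$ be the leading $2\times2$ block of $S_k$, let $(\alpha_k,\beta_k)$ be the first row of $\bar S_k$, and assume $\alpha_k>0$. For $\xi\ge0$ define*
$$\psi_k(\xi):=-\frac{\beta_k(1-\xi)+2\sqrt{\xi\det\bar S_k}}{\alpha_k},\qquad\psi:=\max_k\psi_k,$$
*with $\psi=-\infty$ for the empty family. Fix $\xi>0$ and $\eta\in\mathbb R$.*

- *(a) If $\eta>\psi(\xi)$, then for all large $\rho$ the matrix $Q_\rho(\xi,\eta)+\sum_kz_kS_k$ is nonsingular for all $z>0$.*
- *(b) If $\eta<\psi(\xi)$, then for all large $\rho$ it is singular for some $z>0$.*

**Proof** For a symmetric $2\times2$ matrix $X$, put $\omega(X):=\eta X_{11}+(1-\xi)X_{12}$. A direct calculation gives
$$\det(\bar Q+X)=\xi+\omega(X)+\det X,\qquad \alpha_k(\eta-\psi_k(\xi))=\omega(\bar S_k)+2\sqrt{\xi\det\bar S_k}.\tag{9}$$

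(a) We first show that
$$\det\Big(\bar Q+\sum_kz_k\bar S_k\Big)>0\qquad\text{for all }z\ge0.\tag{10}$$
For $z=0$ the determinant is $\xi$. Otherwise let $X=\sum_kz_k\bar S_k$. We have $\xi+\det X\ge2\sqrt{\xi\det X}$, and Minkowski's determinant inequality gives $\sqrt{\det X}\ge\sum_kz_k\sqrt{\det\bar S_k}$. By (9), the determinant is at least $\sum_kz_k\alpha_k(\eta-\psi_k(\xi))>0$.

Suppose (a) is false. Then there are $\rho_j\to\infty$, $z^j>0$ and unit vectors $v^j=(\bar v^j,\tilde v^j)\in\mathbb R^2\times\mathbb R^{n-2}$ with
$$\Big(Q_{\rho_j}(\xi,\eta)+\sum_kz_k^jS_k\Big)v^j=0.\tag{11}$$
Multiplying by $(v^j)^\top$ gives
$$\rho_j\|\tilde v^j\|^2+\sum_kz_k^j\,(v^j)^\top S_kv^j=-(\bar v^j)^\top\bar Q\bar v^j.\tag{12}$$
The terms on the left are nonnegative and the right side is bounded. Along a subsequence, therefore, $v^j\to(\bar v,0)$ with $\|\bar v\|=1$ and $\bar v^\top\bar Q\bar v\le0$.

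We claim that $\bar v^\top\bar S_k\bar v>0$ for all $k$. Otherwise some $\bar S_k$ equals $c\,yy^\top$ with $y=(\bar v_2,-\bar v_1)^\top$ and $c>0$. Then $\det\bar S_k=0$ and
$$\omega(\bar S_k)=c\big(\eta\bar v_2^2+(\xi-1)\bar v_1\bar v_2\big)=c\,\bar v^\top\bar Q\bar v\le0.$$
By (9), this contradicts $\eta>\psi_k(\xi)$.

The claim and (12) show that $(z^j)$ is bounded along the subsequence. Let $z\ge0$ be an accumulation point. The first two rows of (11) give $(\bar Q+\sum_kz_k\bar S_k)\bar v=0$, contradicting (10).

(b) Choose $k$ with $\eta<\psi_k(\xi)$. By (9),
$$\det(\bar Q+\tau\bar S_k)=\xi+\tau\omega(\bar S_k)+\tau^2\det\bar S_k$$
is negative for some $\tau>0$. Indeed, take $\tau=(\xi/\det\bar S_k)^{1/2}$ if $\det\bar S_k>0$, and a large $\tau$ otherwise. As $\rho\to\infty$, the number $\rho^{2-n}\det(Q_\rho(\xi,\eta)+\tau S_k)$ tends to this negative value. On the other hand, $\det Q_\rho(\xi,\eta)=\xi\rho^{n-2}>0$. For large $\rho$, the function $z\mapsto\det(Q_\rho(\xi,\eta)+\sum_kz_kS_k)$ thus takes both signs on the closed orthant. By continuity it does so on the open orthant, where it must have a zero. □

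Below, the constant $1$ counts as a minor of $Q$. By the Laplace and Cauchy–Binet formulas, every test determinant is a linear combination of minors of $Q$. So is every coefficient of the polynomial $\det JH$ in $(\lambda,w)$.

**Theorem 4.1** *Let $n\ge2$ and let (S) hold. With no free variables added, the following are equivalent:*

- *(a) the chambers of $R_1$ are nonobtuse;*
- *(b) a matrix $Q\in\mathbb R^{n\times n}$ is regular if and only if the $\delta_J(Q)$, $J\subseteq R_1$, are coherent;*
- *(c) there are finitely many linear combinations of minors of $Q$ whose signs determine whether $Q$ is regular.*

*Moreover, again with no free variables added, (T1) is equivalent to (B1).*

**Proof** Lemma 4.1 and Theorem 3.1(b) show that (a) implies (b), and (b) clearly implies (c). By Theorem 3.1(a), (B1) implies (T1). The two remaining implications start with the same normalization.

Let $R\in\{R_0,R_1\}$, and suppose that the chambers of $R$ fail to be nonobtuse. Discard the matrices $S_k=0$. The pairs $(u,v)$ with $u^\top S_jv>0$ for all $j\in R$ and $u^\top S_kv<0$ for some $k$ form a nonempty open set. In it we can choose a pair such that

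- $u$ and $v$ are linearly independent;
- $u^\top S_ku>0$ for all $k$;
- $(u^\top S_ku)(v^\top S_kv)-(u^\top S_kv)^2>0$ whenever $\operatorname{rank}S_k\ge2$.

This is possible because each requirement excludes only the zero set of a nonzero polynomial.

Let $\Pi$ be a nonsingular matrix with first columns $u,v$. Replace $S_k$ by $\Pi^\top S_k\Pi$ and $Q$ by $\Pi^\top QT^{-1}\Pi$. The substitution for $Q$ is bijective and preserves the span of the minors. Regularity now means that $Q+\sum_kz_kS_k$ is nonsingular for all $z>0$. In the notation of Lemma 4.2, all $\alpha_k$ are positive, $\beta_j>0$ for $j\in R$, and some $\beta_k$ is negative. In particular,
$$\psi(0)>0.$$

*(c) implies (a).* Suppose (a) fails, and normalize as above with $R=R_1$. The $\psi_k$ are polynomials in $\sqrt\xi$. Hence there are an index $k$ and $\xi_0>0$ with $\psi=\psi_k$ on $[0,\xi_0]$. Since $\psi(0)>0$, we have $\beta_k<0$, so $k\notin R_1$ and $\det\bar S_k>0$. Thus $\psi$ is strictly convex on $[0,\xi_0]$.

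Let $f_1,\dots,f_\ell$ be as in (c), and choose distinct $\xi_1,\dots,\xi_{2\ell+1}\in(0,\xi_0)$. No three of the points $(\xi_j,\psi(\xi_j))$ are collinear. So for small $\varepsilon>0$ no line meets three of the segments
$$\Sigma_j:=\{\xi_j\}\times[\psi(\xi_j)-\varepsilon,\ \psi(\xi_j)+\varepsilon].$$
By Lemma 4.2, there is a single $\rho$ such that $Q_\rho(\xi,\eta)$ is regular at all upper endpoints and at no lower endpoint. For each $j$, some $f_l$ must therefore have different signs at the two endpoints of $\Sigma_j$.

The parameters $\xi$ and $\eta$ stand in the same column of $Q_\rho$, so $f_l(Q_\rho(\xi,\eta))$ is affine in $(\xi,\eta)$. If it has different signs at the endpoints of $\Sigma_j$, its zero set is a line that meets $\Sigma_j$. Each $f_l$ can thus account for at most two segments. There are $2\ell+1$ segments, a contradiction.

*(T1) implies (B1).* Suppose (B1) fails. By Lemma 4.1 we can normalize with $R=R_0$. Let $\psi^0$ be the maximum of the $\psi_k$ over $k\in R_0$. Then $\psi^0(0)<0<\psi(0)$, and so $\psi^0(\xi)<0<\psi(\xi)$ for some $\xi>0$. Take $\rho$ large, and let $Q$ be the matrix that corresponds to $Q_\rho(\xi,0)$ in the original coordinates.

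By Lemma 4.2(a) for the family indexed by $R_0$, the matrix $Q+\sum_jt_ja_jb_j^\top$ is nonsingular for all $t>0$. Hence (A5) holds by Lemma 3.1. By Lemma 4.2(b) for the whole family, $Q$ is not regular. So (T1) fails. □

**Example 4.1** Let $n=2$, $m=1$, $g(y,x)=\frac12\|y\|^2-1$ and $x=(1,0)$. Then $a_1=b_1=e_1$ and $B_1=I$. The two matrices
$$Q=I\qquad\text{and}\qquad Q=\begin{pmatrix}-4&5\\-1&1\end{pmatrix}$$
both have $d_\emptyset=d_{\{1\}}=1$. The first is regular, whereas for the second $N(1,2)$ is singular. The chambers are half-planes and contain vectors with negative inner product. By Theorem 4.1, no finite family of linear combinations of minors can repair the criterion.

Additional constraints make the chambers smaller, which favors (B1). The second part of the next result rests on the familiar fact that random hyperplanes produce small cells; see, e.g., [17].

**Proposition 4.1** *Consider a moving set with $n\ge2$ and $I-Jc(x)$ nonsingular. Suppose each $\nabla^2\gamma_i(x-c(x))$ is zero or positive definite with spectral condition number at most $\kappa\ge1$. Put $\theta:=2\arctan\kappa^{-1/2}$.*

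- *(a) If any two nonzero vectors in a common chamber of $R_0$ enclose an angle of at most $\theta$, then (B1) holds.*
- *(b) Let $m\ge2n-2$, and let the $a_j$ be nonzero with independent, uniformly distributed directions. Then (B1) holds for all such Hessians, except on an event of probability at most*
$$4\binom m{n-1}^2\exp\Big(-\frac{m-2n+2}{2\sqrt\kappa}\Big).$$

**Proof** (a) Let $S$ be one of the nonzero Hessians. Unit vectors $u,v$ at an angle of at most $\theta$ satisfy $\kappa\|u-v\|^2\le\|u+v\|^2$. Hence
$$4u^\top Sv=(u+v)^\top S(u+v)-(u-v)^\top S(u-v)\ge0,$$
and Lemma 4.1 applies.

(b) Almost surely, any $n$ of the $a_j$ are linearly independent. The closure of each chamber is then generated by vectors of the form $\pm u_J$, where $|J|=n-1$ and $u_J$ is a unit vector orthogonal to all $a_j$ with $j\in J$.

If (B1) fails, bilinearity yields generators $u=\pm u_J$ and $v=\pm u_{J'}$ of one closed chamber with $u^\top Sv<0$ for some Hessian $S$. Their angle exceeds $\theta$, and no hyperplane $a_j^\perp$ separates them strictly.

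Fix $J$, $J'$ and the two signs, and condition on the $a_j$ with $j\in J\cup J'$. If the angle exceeds $\theta$, each remaining hyperplane independently separates $u$ and $v$ strictly with probability at least $\theta/\pi\ge1/(2\sqrt\kappa)$. There are at least $m-2n+2$ remaining hyperplanes. A union bound completes the proof. □

Since $\binom m{n-1}\le(em/n)^n$, there is an absolute constant $c_0$ such that the bound is at most $e^{-n}$ for $m\ge c_0\,n\sqrt\kappa\log(2\kappa)$. In this model, the criterion (A5) is then exact with high probability even if every curvature matrix has full rank.

## 5 QVIs with Box Constraints

Bounds on the variables absorb separable curvature. We allow the bounds to move by twice continuously differentiable functions $r_j$; fixed bounds correspond to $r_j=0$.

**Proposition 5.1** *Suppose that for each $j=1,\dots,n$ the constraints include a constant upper or lower bound on $y_j-r_j(x)$. Let the other constraints have the form*
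$$g_i(y,x)=\sum_{j=1}^n\phi_{ij}\big(y_j-r_j(x)\big)+c_i(x),$$
*where the $\phi_{ij}$ and $c_i$ are twice continuously differentiable and the $\phi_{ij}$ are convex. Then (B1) holds at every $x$. Hence $JH(x,\lambda,w)$ is nonsingular for all $\lambda,w\in\mathbb R^m_{++}$ if and only if (A5) holds at $x$.*

**Proof** The matrix $a_kb_k^\top$ of a bound on $y_j-r_j(x)$ is
$$D_j:=e_j\big(e_j-\nabla r_j(x)\big)^\top,$$
and its curvature matrix is zero. For the other constraints,
$$B_i=\sum_j\phi_{ij}''\big(x_j-r_j(x)\big)D_j$$
is a nonnegative combination of the $D_j$. This gives (B1), and Theorem 3.1(a) applies. □

For this class, the second derivatives of the constraints have no influence on regularity or on the bound in Theorem 3.2. If $JF(x)$ is nonsingular, Corollary 3.1 reduces the question to the $P_0$ property of the single matrix $M(x,0)$.

## 6 GNEPs

In a GNEP, player $\nu$ solves
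$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad g_i^\nu(x^\nu,x^{-\nu})\le0,\quad i=1,\dots,m_\nu.$$
We assume that all functions are twice continuously differentiable and convex in $x^\nu$. The associated QVI has $F=(\nabla_{x^\nu}\theta_\nu)_\nu$ and the constraints $g_i^\nu(y^\nu,x^{-\nu})\le0$.

Proposition 5.1 covers games with bounds on all variables whose other constraints have the form $\sum_j\phi^\nu_{ij}(x^\nu_j)+c_i^\nu(x^{-\nu})\le0$. If each player has one variable, no structure of the constraints is needed. The resulting criterion is of the row-representative type studied in [8]. Write $\partial_\nu$ for the derivative with respect to $x^\nu$, and put
$$\mathcal Z_\nu:=\{\nabla\partial_\nu\theta_\nu(x)\}\ \cup\ \{\nabla\partial_\nu g_i^\nu(x),\ \ \partial_\nu g_i^\nu(x)\,\nabla g_i^\nu(x)\ :\ i=1,\dots,m_\nu\}.$$

**Corollary 6.1** *Let each of $n$ players control one variable, and let $x$ be given. Then $JH(x,\lambda,w)$ is nonsingular for all $\lambda,w\in\mathbb R^m_{++}$ if and only if the numbers*
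$$\det(z^1,\dots,z^n),\qquad z^\nu\in\mathcal Z_\nu,$$
*are coherent.*

**Proof** The two matrices $C_k$ that belong to $g_i^\nu$ are
$$e_\nu\big(\nabla\partial_\nu g_i^\nu(x)\big)^\top\qquad\text{and}\qquad e_\nu\big(\partial_\nu g_i^\nu(x)\nabla g_i^\nu(x)\big)^\top.$$
So (B2) holds with the $C_k$ themselves. Row $\nu$ of $Q$ is $(\nabla\partial_\nu\theta_\nu(x))^\top$. Expanding the left side of (5) by linearity in each row shows that, apart from zeros, the $\delta_J(Q)$ are exactly the stated determinants. Now apply Theorem 3.1(b). □

**Example 6.1** Let two players minimize $\frac12(x^\nu)^2$ subject to the shared constraint $x^1x^2\le2$, and let $x=(1,1)$. Then $Q=I$ and
$$d_\emptyset=d_{\{1\}}=d_{\{2\}}=1,\qquad d_{\{1,2\}}=0,$$
so (A5) holds. However, $\mathcal Z_1=\mathcal Z_2=\{e_1,e_2,e_1+e_2\}$, and $\det(e_1,e_2)=-\det(e_2,e_1)=1$. By Corollary 6.1, $JH$ is singular for some positive $\lambda,w$. Here (B2) holds and (B1) does not.

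## 7 Conclusions

The criterion of Dreves and Sagratella remains necessary and sufficient when linearity of the constraints is replaced by (B1). This condition admits separable convex constraints with bounds and many systems with curvature matrices of full rank. A criterion of the same form exists under (B2), and a finite sign criterion by test determinants exists under (B3). None of the three assumptions can be weakened if the criterion has to remain valid when free variables are added.

Under (S), which covers variational inequalities and moving sets with $I-Jc(x)$ nonsingular, no free variables are needed. For $n\ge2$, nonobtuse chambers are necessary and sufficient for any finite sign criterion that is linear in the minors of $JF(x)$.

The negative results concern these classes of criteria only. The regular matrices form a semialgebraic set by the Tarski–Seidenberg theorem, so a description by polynomials of higher degree always exists. Our criteria, like (A5), may also involve exponentially many determinants. Explicit descriptions of low degree when (B3) fails remain a topic for further work.
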